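\documentclass[11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,mathtools}
\usepackage{microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\env}{\operatorname{e}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Var}{\operatorname{Var}}

\title[Stochastic Proximal Estimators in Infinite Dimensions]{Sharp Rates for Stochastic Proximal and Projection Estimators in Infinite Dimensions}
\author{Claude}
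\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how fast the barycentric estimators of proximal points and metric projections converge on a separable Banach space carrying a centered Gaussian measure with full support. For convex Lipschitz functions, we compute the worst-case error at every temperature $\delta$, up to absolute constants. This error is always $o(\delta^{1/4})$, it is $O(\sqrt\delta)$ only in finite dimension, and on Wiener space it has exact order $\delta^{1/3}$. In infinite dimensions, the same rates are optimal for projections onto closed convex sets with nonempty interior, uniformly on bounded subsets of the Cameron--Martin space. We then consider Hamilton--Jacobi equations with quadratic Hamiltonian, convex Lipschitz potential and convex terminal cost. We prove that the gradients converge uniformly in the vanishing viscosity limit at the rate $\delta^{1/3}\sqrt{\log(1/\delta)}$. In dimension at least two, our bound is optimal over this class in all its parameters, including the logarithm.
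\end{abstract}

\maketitle

\section{Introduction}

A proximal point can be approximated from function values alone, by averaging Gaussian perturbations with exponential weights. Given a convex function $f$, a centered Gaussian vector $Z$ and a temperature $\delta>0$, the estimator is
\begin{equation}\label{eq:m}
m_\delta(x):=\frac{\E\big[Y\exp(-f(Y)/\delta)\big]}{\E\big[\exp(-f(Y)/\delta)\big]},\qquad Y=x+\sqrt\delta\,Z.
\end{equation}
For the indicator function of a closed convex set $C$ it becomes
\[
p_\delta(x):=\E[Y\mid Y\in C].
\]
In $\R^n$, the convergence of these barycenters to $\prox_f(x)$ and $\proj_C(x)$ underlies the HJ-Prox method \cite{OHF} and its extensions \cite{TFHO}. Morales, P\'erez-Aros and Vilches \cite{MPV} proved a sharp rate for weakly convex functions. For convex $f$ and standard Gaussian $Z$ it reads
\begin{equation}\label{eq:finite}
|m_\delta(x)-\prox_f(x)|\le\sqrt{n\delta}.
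\end{equation}
The convex case also appears in the work of Darbon and Langlois \cite{DL}, and the best constant in each dimension was found in \cite{CPV}.

Formula \eqref{eq:m} makes sense for a Gaussian measure on any separable Banach space. When $Z$ is a Brownian motion, $m_\delta$ is the mean trajectory computed in path integral control \cite{Kappen}, and $p_\delta$ is the mean of a Brownian motion conditioned on a convex set of paths. In Bayesian inference with a Gaussian prior, the error of $m_\delta$ is the gap between the posterior mean and the penalized estimator. In these problems $n=\infty$, and \eqref{eq:finite} says nothing. We ask whether the rate $\sqrt\delta$ survives and, if it does not, what replaces it.

\subsection*{Our contributions: optimal rates beyond finite dimension}
Let $(X,\|\cdot\|)$ be a separable Banach space and let $Z$ be a centered Gaussian vector with full support in $X$. Proximal points and projections are taken with respect to the norm $|\cdot|_H$ of its Cameron--Martin space $H$. Set
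\begin{equation}\label{eq:omega}
\kappa:=\max_{|h|_H\le1}\|h\|,\qquad
\omega(\delta)^2:=\E\min_{h\in H}\Big(\|\sqrt\delta\,Z-h\|+\tfrac12|h|_H^2\Big).
\end{equation}
All our results concern convex data and the exact expectations in \eqref{eq:m}.

\noindent\textbf{(i) The worst-case error for every Gaussian measure.}
For every $\delta>0$, and with absolute implied constants,
\[
\sup_{f,\,x}\|m_\delta(x)-\prox_f(x)\|\asymp\kappa\min\{\kappa,\omega(\delta)\},
\]
where $f$ ranges over the convex $1$-Lipschitz functions and $x$ over $X$. Consequently, the rate $\sqrt\delta$ fails in \emph{every} infinite-dimensional space. The rate is always $o(\delta^{1/4})$, every exponent in $(1/4,1/2)$ occurs, and the exponent for Brownian motion in the uniform norm is $1/3$. In infinite dimensions, a single function attains the worst-case order for all small $\delta$, at points $x$ that depend on $\delta$.

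\noindent\textbf{(ii) Projections.}
If $C$ is closed and convex with nonempty interior, then $\|p_\delta(x)-\proj_C(x)\|=O(\omega(\delta))$ as $\delta\to0^+$, uniformly for $x$ in bounded subsets of $H$. Every infinite-dimensional space contains a set $C$ for which this uniform rate is exact.

\noindent\textbf{(iii) Running costs and vanishing viscosity.}
Consider on $[0,T]\times\R^n$ the equation
\begin{equation}\label{eq:HJ}
-\partial_tU+\tfrac12|\nabla U|^2=V(t,x)+\tfrac\delta2\Delta U,\qquad U(T,\cdot)=g.
\end{equation}
Here $V$ is continuous, and convex and $L$-Lipschitz in $x$, while $g$ is convex and lower semicontinuous and its domain has nonempty interior. Let $u^\delta$ and $u$ be the viscous and inviscid solutions at time $0$. We prove that
\begin{equation}\label{eq:B}
\sup_x|\nabla u^\delta-\nabla u|\le\mathcal B:=\sqrt{\frac{n\delta}T}+(n\delta L)^{1/3}\Bigg(16+3\sqrt{\log_+\frac{L^2T^3}{n\delta}}\Bigg).
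\end{equation}
For $V=0$ this is \eqref{eq:finite}. For $n\ge2$ and all $L,T,\delta>0$, suitable data attain $\mathcal B$ up to an absolute factor. For $n\ge3$, the potential can be taken independent of time.

\medskip
Several earlier ideas are close to ours. Gaussian measures of shifted convex sets are classically estimated through the Cameron--Martin formula and small ball probabilities \cite{KL,VZ}. When the small ball function is a power, that method also gives upper bounds with the exponents in (i) and (ii). It loses a logarithm in finite dimension, and it gives no lower bound on the error. Our upper bound combines the integration by parts behind \eqref{eq:finite} with a synchronous coupling of Langevin diffusions, of the kind used in \cite{KMP}. The quantity $\omega$ is related to the localized Gaussian widths that govern constrained least squares \cite{Chatterjee}, and cube-root scales are familiar for Brownian motion above a barrier \cite{FS}. The vanishing viscosity rates $\sqrt\delta$ of \cite{CL} and $\delta\log(1/\delta)$ of \cite{CD,CG} concern the values of the solutions, the latter under stronger assumptions. In our setting $\nabla u$ is in general only $\frac12$-H\"older, so interpolation from an error $\delta^{2/3}$ in the values would give only $\delta^{2/9}$ for the gradients.

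Section~\ref{sec:prelim} fixes the notation and recalls some Gaussian tools. Section~\ref{sec:gauss} proves (i) and (ii), and Section~\ref{sec:HJ} treats (iii). Appendix~\ref{app:lemmas} contains four auxiliary lemmas, and Appendix~\ref{app:sharp} proves the optimality of \eqref{eq:B}.

\section{Mathematical Preliminaries}\label{sec:prelim}

Throughout, $X\neq\{0\}$, $Z$ and $H$ are as above, $\gamma$ is the law of $Z$, and $\mathbb B$ is the closed unit ball of $X$. We write $|\cdot|$ for the Euclidean norm. The letters $c,c_0,c_1,A,A_0,A_1$ denote positive absolute constants, and $c$ and $A$ may change from line to line.

The space $H$ is dense in $X$, and its closed unit ball is compact in $X$. Every $\ell\in X^*$ is represented on $H$ by a vector $\hat\ell\in H$, and $\E\,\ell(Z)^2=|\hat\ell|_H^2$. For $z\in X$, the supremum of $\ell(z)$ over $|\hat\ell|_H\le1$ equals $|z|_H$ if $z\in H$, and $+\infty$ otherwise. If $\dim X=\infty$, then $Z\notin H$ almost surely. See \cite{Bogachev} for these facts, the Cameron--Martin formula, and the Gaussian Poincar\'e and isoperimetric inequalities.

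The \emph{Moreau envelope} of $f\colon X\to\R\cup\{+\infty\}$ is
\[
\env f(x):=\inf_{h\in H}\Big(f(x-h)+\tfrac12|h|_H^2\Big).
\]
We call $f$ \emph{admissible} if it is convex and lower semicontinuous and $\dom f$ has nonempty interior. Such a function has a continuous affine minorant and is continuous at some point of $x+H$. Hence \eqref{eq:m} is well defined, and the infimum is attained at a unique $h$. We set $\prox_f(x):=x-h$. By the subdifferential chain rule,
\begin{equation}\label{eq:fermat}
x-\prox_f(x)=\hat\ell\quad\text{for some }\ell\in\partial f(\prox_f(x))\subset X^*.
\end{equation}
If $\iota_C$ denotes the function equal to $0$ on $C$ and to $+\infty$ elsewhere, then $\proj_C:=\prox_{\iota_C}$. A step size $\lambda$ as in \cite{MPV} is recovered by replacing $(f,\delta)$ with $(\lambda f,\lambda\delta)$.

For admissible $F$, let $\sigma_F$ be the probability measure proportional to $e^{-F}\gamma$. We use the following classical results.
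\begin{itemize}
\item[(F1)] The measure $\sigma_F$ and its finite-dimensional linear images are log-concave, and $\Var_{\sigma_F}(\ell)\le|\hat\ell|_H^2$ for all $\ell\in X^*$ \cite{Borell,BL}.
\item[(F2)] For a log-concave probability measure and a continuous seminorm $q$, one has $(\E q^3)^{1/3}\le A\,\E q$ \cite{Borell}. If $\E q>0$, the Paley--Zygmund inequality then gives $\PP(q>\frac12\E q)\ge c$.
\item[(F3)] Let $\gamma$ be the standard Gaussian measure on $\R^n$, and let $S$ be the Brenier map from $\gamma$ to $\sigma_F$. Then $S$ is Lipschitz and $0\preceq\nabla S\preceq I$ \cite{Caffarelli}. Moreover, $\frac12\E|Z-S(Z)|^2$ is at most the relative entropy of $\sigma_F$ with respect to $\gamma$ \cite{Talagrand}.
\end{itemize}
Finally, for a continuous seminorm $q$ on $X$ we put
\[
K(q):=\E\,\env q(Z),\qquad d(q):=\E_{\sigma_q}[q].
\]
In this notation, $\omega(\delta)^2=\delta\,K(\delta^{-1/2}\|\cdot\|)$.

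\section{Rates of Convergence in Gaussian Spaces}\label{sec:gauss}

We begin with an estimate that reduces the upper bounds to a property of the Moreau envelope.

\begin{theorem}\label{thm:envelope}
Let $f$ be admissible, $x\in X$ and $\delta>0$. Then
\[
|m_\delta(x)-\prox_f(x)|_H^2\le2\Big(\E\,\env f(x+2\sqrt\delta\,Z)-\env f(x)\Big).
\]
\end{theorem}

\begin{proof}
We first show that if $F\ge0$ is admissible, $F(0)=0$, and $b$ is the barycenter of $\sigma_F$, then
\begin{equation}\label{eq:key}
\tfrac12|b|_H^2+\E_{\sigma_F}[F]\le\E\,\env F(2Z).
\end{equation}

Suppose that $\gamma$ is standard on $\R^n$ and that $\nabla F$ is Lipschitz. Let $Y_t$ and $Z_t$ solve
\[
dY_t=-(Y_t+\nabla F(Y_t))\,dt+\sqrt2\,dW_t,\qquad dZ_t=-Z_t\,dt+\sqrt2\,dW_t,
\]
with the same Brownian motion $W$, started from their invariant laws $\sigma_F$ and $\gamma$. Then
\[
Z_t-Y_t=D_t+e^{-t}(Z_0-Y_0),\qquad D_t:=\int_0^te^{s-t}\nabla F(Y_s)\,ds.
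\]
Integration by parts gives, as $t\to\infty$,
\[
\E_{\sigma_F}\langle y,\nabla F(y)\rangle=n-\E|Y_t|^2=\E\big[|Z_t|^2-|Y_t|^2\big]=\E\big[2\langle Z_t,D_t\rangle-|D_t|^2\big]+o(1).
\]
The Fenchel conjugate $F^*$ is nonnegative and vanishes at $0$. Hence, by Jensen's inequality and stationarity,
\[
\E F^*(D_t)\le\E_{\sigma_F}F^*(\nabla F)=\E_{\sigma_F}\langle y,\nabla F(y)\rangle-\E_{\sigma_F}[F].
\]
Since $\env F(w)\ge\langle w,v\rangle-F^*(v)-\frac12|v|^2$ for all $v$ and $w$, we obtain
\[
\E\,\env F(2Z)\ge\E\big[2\langle Z_t,D_t\rangle-F^*(D_t)-\tfrac12|D_t|^2\big]\ge\tfrac12\E|D_t|^2+\E_{\sigma_F}[F]+o(1).
\]
As $\E D_t\to-b$, this proves \eqref{eq:key} in the smooth finite-dimensional case.

Inequality \eqref{eq:key} passes to increasing limits $0\le F_j\uparrow F$. Indeed, $\env F_j\le\env F$, and dominated convergence gives $\E_{\sigma_{F_j}}[F_j]\to\E_{\sigma_F}[F]$. It also gives $\ell(b_j)\to\ell(b)$ for every $\ell\in X^*$, where $b_j$ is the barycenter of $\sigma_{F_j}$, so $|b|_H\le\liminf|b_j|_H$. In $\R^n$, Moreau regularization therefore removes the smoothness assumption. Lemma~\ref{lem:approx}(b) then gives \eqref{eq:key} on $X$.

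Now let $p:=\prox_f(x)$, take $\ell$ from \eqref{eq:fermat}, and set
\[
F_0(z):=f(p+z)-f(p)-\ell(z)\ge0,\qquad F(z):=F_0(\sqrt\delta\,z)/\delta.
\]
By the Cameron--Martin formula, $m_\delta(x)-p=\sqrt\delta\,b$. Moreover, $\env F(z)=\env F_0(\sqrt\delta\,z)/\delta$, and completing the square gives
\begin{equation}\label{eq:shift}
\env F_0(w)=\env f(x+w)-\env f(x)-\ell(w).
\end{equation}
Since $\E\,\ell(Z)=0$, the theorem follows from \eqref{eq:key}.
\end{proof}

Our first main result identifies the worst case among Lipschitz functions. It has the same order in the norms $|\cdot|_H$ and $\kappa^{-1}\|\cdot\|$.

\begin{theorem}\label{thm:lipschitz}
Let $\kappa$ and $\omega$ be given by \eqref{eq:omega}, and let $\delta>0$.
\begin{enumerate}
\item[(a)] For every convex $1$-Lipschitz $f\colon X\to\R$ and every $x\in X$,
\[
\kappa^{-1}\|m_\delta(x)-\prox_f(x)\|\le|m_\delta(x)-\prox_f(x)|_H\le\min\{2\kappa,\sqrt8\,\omega(\delta)\}.
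\]
\item[(b)] There are a convex $1$-Lipschitz $f$ and a point $x\in H$ with
\[
\kappa^{-1}\|m_\delta(x)-\prox_f(x)\|\ge c\min\{\kappa,\omega(\delta)\}.
\]
If $\dim X=\infty$, the same $f$ works for all sufficiently small $\delta$, with $x=x_\delta\to0$ in $H$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) In the preceding proof we now have $F_0\le2\|\cdot\|$. Therefore
\[
\env F_0(2w)\le\min_{h\in H}\big(2\|2w-2h\|+\tfrac12|2h|_H^2\big)=4\min_{h\in H}\big(\|w-h\|+\tfrac12|h|_H^2\big),
\]
which gives the bound $\sqrt8\,\omega(\delta)$. By \eqref{eq:fermat}, $|x-\prox_f(x)|_H\le\kappa$. If $|\hat\ell|_H=1$, Gaussian integration by parts shows that $\ell(x-m_\delta(x))$ is an average of derivatives of $f$ in the direction $\hat\ell$. Hence $|x-m_\delta(x)|_H\le\kappa$ as well.

(b) Choose $h_0$ with $|h_0|_H=1$ and $\|h_0\|=\kappa$, and then $\ell\in X^*$ with $\ell(h_0)=1$ and $\kappa|\ell(\cdot)|\le\|\cdot\|$. We have $|\hat\ell|_H\le1$, so $\hat\ell=h_0$. It suffices to bound $\ell(m_\delta(x)-\prox_f(x))$ from below by $c\sqrt\delta\,\mu$, where
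\[
\mu:=\min\{\kappa,\omega(\delta)\}/\sqrt\delta.
\]
Put $R:=\kappa/\sqrt\delta$, and let $A_1\ge2$ be a large absolute constant.

\textbf{Case 1: $\mu\ge A_1$.} For $r\in(0,\infty]$, let $\phi_r(s):=\int_0^s\min\{t_+,r\}\,dt$. Set $\Pi z:=z-\ell(z)\hat\ell$, so that $\|\Pi z\|\le2\|z\|$, and consider the convex $1$-Lipschitz function
\begin{equation}\label{eq:extremal}
f(z):=\max\big\{\tfrac12\|\Pi z\|,\ \phi_\kappa(\ell(z))\big\}.
\end{equation}
With $q:=\delta^{-1/2}\|\Pi\cdot\|$, we have $f(\sqrt\delta\,z)/\delta=\max\{\frac12q(z),\phi_R(\ell(z))\}$. Testing the envelope of $\delta^{-1/2}\|\cdot\|$ at $Z$ with $\ell(Z)\hat\ell+h$, where $h\perp\hat\ell$, and using Lemma~\ref{lem:seminorm}, we get
\begin{equation}\label{eq:remove}
\omega(\delta)^2/\delta\le\tfrac12+K(q)\le\tfrac12+\tfrac32d(q).
\end{equation}
Hence $\eta:=\frac14\min\{R,\sqrt{d(q)}\}\ge\mu/6$. Take $x:=\sqrt\delta\,\eta\,\hat\ell$. The proximal point lies on the line $\R\hat\ell$ and equals $x/2$. On the other hand, Lemma~\ref{lem:lower} with $G(t)=t$ and $\theta=0$ gives
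\[
\ell(m_\delta(x))\ge(\tfrac12+c_0)\sqrt\delta\,\eta,
\]
provided that $A_1\ge6A_0$. This is the required bound.

\textbf{Case 2: $\mu<A_1$.} Let $\eta:=\min\{R,1\}\ge\mu/A_1$, and take $x:=0$ and $f:=\sqrt\delta\,\eta\,(-\ell)_+$. Then $\prox_f(0)=0$. Integration by parts gives $\ell(m_\delta(0))=\sqrt\delta\,\eta\,\PP(s<0)$, where $s$ has density proportional to $\exp(-s^2/2-\eta(-s)_+)$. Since $\eta\le1$, this probability is at least $c$.

For the last assertion, let $\delta\downarrow0$. Since $H$ is dense, dominated convergence yields
\begin{equation}\label{eq:quarter}
\omega(\delta)^2/\sqrt\delta=\E\min_{h\in H}\big(\|Z-h\|+\tfrac12\sqrt\delta\,|h|_H^2\big)\to0.
\end{equation}
Since $\delta^{-1/2}\|\cdot\|\uparrow\iota_{\{0\}}$, Lemma~\ref{lem:approx}(a) yields
\begin{equation}\label{eq:dim}
\omega(\delta)^2/\delta\uparrow\tfrac12\E|Z|_H^2=\tfrac12\dim X.
\end{equation}
If $\dim X=\infty$, Case 1 therefore applies for all small $\delta$, and \eqref{eq:extremal} does not depend on $\delta$. Moreover, $|x|_H^2\le\delta\,d(q)\le\delta\,\E q(Z)\to0$.
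\end{proof}

\begin{remark}
The function \eqref{eq:extremal} shows why the rate is slow. At the proximal point, the first term of the maximum vanishes and the second one is active. At temperature $\delta$, fluctuations in the remaining directions keep the first term at order $\omega(\delta)^2$ or above. The estimator then partly ignores the second term as long as $\ell(x)\le c\,\omega(\delta)$.
\end{remark}

\begin{corollary}\label{cor:exponent}
Let $\mathcal E(\delta)$ be the supremum of $\|m_\delta(x)-\prox_f(x)\|$ over all convex $1$-Lipschitz $f$ and all $x\in X$. As $\delta\to0^+$, with constants that depend on $(X,\gamma)$:
\begin{enumerate}
\item[(a)] $\mathcal E(\delta)\asymp\omega(\delta)=o(\delta^{1/4})$;
\item[(b)] $\mathcal E(\delta)/\sqrt\delta\to\infty$ whenever $\dim X=\infty$;
\item[(c)] if $-\log\PP(\|Z\|\le r)\asymp r^{-\alpha}$ as $r\to0^+$ for some $\alpha>0$, then
\[
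\mathcal E(\delta)\asymp\delta^{\frac{2+\alpha}{4+4\alpha}}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Assertions (a) and (b) follow from Theorem~\ref{thm:lipschitz}, \eqref{eq:quarter} and \eqref{eq:dim}. For (c), let $\Psi(t):=-\log\E e^{-t\|Z\|}$. Choosing $r=t^{-1/(1+\alpha)}$ in
\[
e^{-tr}\,\PP(\|Z\|\le r)\le\E e^{-t\|Z\|}\le\PP(\|Z\|\le r)+e^{-tr}
\]
shows that $\Psi(t)\asymp t^{\alpha/(1+\alpha)}$ for large $t$. We have $t\Psi'(t)=d(t\|\cdot\|)$, and $K(t\|\cdot\|)$ is nondecreasing in $t$. Thus Lemma~\ref{lem:seminorm} gives, for $0<\varepsilon<1$,
\[
\frac{\Psi(t)-\Psi(\varepsilon t)}{4\log(1/\varepsilon)}\le K(t\|\cdot\|)\le\Psi(t).
\]
Fixing $\varepsilon$ small, we get $K(t\|\cdot\|)\asymp t^{\alpha/(1+\alpha)}$. It remains to take $t=\delta^{-1/2}$.
\end{proof}

The small ball estimates used in the next two examples are collected in \cite{LS}.

\begin{example}
For Brownian motion on $[0,1]$ with the uniform norm, $\alpha=2$, so $\mathcal E(\delta)\asymp\delta^{1/3}$. For fractional Brownian motion with Hurst index $a\in(0,1)$, one has $\alpha=1/a$, and the exponent is $(2a+1)/(4a+4)$.
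\end{example}

\begin{example}
Let $X$ be the space of square-summable sequences, and let $Z$ have independent coordinates with variances $k^{-2\beta}$, where $\beta>1/2$. Then $\alpha=2/(2\beta-1)$ and $\mathcal E(\delta)\asymp\delta^{\beta/(2\beta+1)}$. Every exponent in $(1/4,1/2)$ arises in this way.
\end{example}

\subsection{Projections onto Convex Sets with Nonempty Interior}
Indicator functions are not Lipschitz, but an interior point is enough to obtain the same rate.

\begin{theorem}\label{thm:proj}
\begin{enumerate}
\item[(a)] Let $C\subset X$ be closed and convex with nonempty interior. Then $|p_\delta(x)-\proj_C(x)|_H=O(\omega(\delta))$ as $\delta\to0^+$, uniformly for $x$ in bounded subsets of $H$.
\item[(b)] If $\dim X=\infty$, there is such a set $C$ with
\[
\liminf_{\delta\to0^+}\ \frac1{\omega(\delta)}\sup_{|x|_H\le2}\|p_\delta(x)-\proj_C(x)\|>0.
\]
\end{enumerate}
\end{theorem}

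\begin{proof}
(a) Choose $z_0\in H$ and $r>0$ with $z_0+r\mathbb B\subset C$, and suppose that $|x-z_0|_H\le\rho$. Let $f:=\iota_C$, and let $F_0$ and $\ell$ be as in the proof of Theorem~\ref{thm:envelope}. For $w\in r\mathbb B$ we have $0\le\env f(x+w)\le\rho^2/2$. Since $\env F_0\ge0$, identity \eqref{eq:shift} gives first $|\ell|\le\rho^2/2$ and then $\env F_0\le\rho^2$ on $r\mathbb B$. By convexity, $\env F_0(w)\le\rho^2\|w\|/r$ on this ball. Consequently, if $h\in H$ and $\|w-h\|\le r$,
\[
\env F_0(w)\le2\env F_0(w-h)+|h|_H^2\le\frac{2\rho^2}r\|w-h\|+|h|_H^2.
\]
Let $w:=2\sqrt\delta\,Z$. If $\|w\|\le r$, take for $h$ twice the minimizer in \eqref{eq:omega}, which satisfies $\|w-h\|\le\|w\|$. Otherwise, take $h$ of least norm subject to $\|w-h\|\le r$, and call this norm $D(w)$. We obtain
\[
\E\,\env F_0(w)\le\Big(\frac{4\rho^2}r+8\Big)\omega(\delta)^2+2\rho^2\,\PP(\|w\|>r)+\E D(w)^2.
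\]
The probability is $O(\delta)$ by Markov's inequality. As a function of $Z$, the quantity $D(w)$ is $2\sqrt\delta$-Lipschitz along $H$, and for small $\delta$ it vanishes with probability at least $1/2$. Gaussian isoperimetry then gives $\E D(w)^2\le4\delta$. Since $\delta=O(\omega(\delta)^2)$ by \eqref{eq:dim}, Theorem~\ref{thm:envelope} proves (a).

(b) Choose $\ell,\ell_1\in X^*$ with $\hat\ell,\hat\ell_1$ orthonormal, and set $\Pi z:=z-\ell(z)\hat\ell-\ell_1(z)\hat\ell_1$. The closed convex set
\[
C:=\big\{z\in X:\ \ell_1(z)\ge\max\{\tfrac12\|\Pi z\|,\tfrac12\ell(z)_+^2\}\big\}
\]
contains $\hat\ell_1$ in its interior. Put
\[
q:=\delta^{-1/2}\|\Pi\cdot\|,\qquad\eta:=\tfrac14\sqrt{d(q)},\qquad x:=\sqrt\delta\,\eta\,\hat\ell-\hat\ell_1.
\]
As in \eqref{eq:remove}, $\omega(\delta)^2/\delta\le1+\frac32d(q)$. Hence $\eta\to\infty$, and $\sqrt\delta\,\eta\ge c\,\omega(\delta)$ for small $\delta$. Also $\delta\,d(q)\le\delta\,\E q(Z)\to0$, so eventually $|x|_H\le2$.

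The projection of $x$ is $s\hat\ell+\frac12s^2\hat\ell_1$, where $2s+\frac12s^3=\sqrt\delta\,\eta$. Thus $\ell(\proj_C(x))\le\frac12\sqrt\delta\,\eta$. Integrating out the coordinate $\ell_1$ in $p_\delta(x)$ leaves the measure of Lemma~\ref{lem:lower}, with $R=\infty$ and
\[
G(t):=-\log\PP\big(\sqrt\delta\,\ell_1(Z)\ge1+\delta t\big).
\]
This function is convex. The hazard rate of the standard normal law at $a>0$ lies between $a$ and $a+1/a$ \cite{Gordon}, so $1\le G'(t)\le1+\delta(1+t)$. For small $\delta$, Lemma~\ref{lem:lower} therefore applies with $\theta=\delta$ and gives $\ell(p_\delta(x))\ge(\frac12+c_0)\sqrt\delta\,\eta$. Since $\ell$ is continuous on $X$, (b) follows.
\end{proof}

\section{Running Costs and Vanishing Viscosity}\label{sec:HJ}

Let $V\colon[0,T]\times\R^n\to\R$ be continuous, with $V(t,\cdot)$ convex and $L$-Lipschitz for every $t$, and let $g$ be admissible on $\R^n$. We call $(V,g)$ \emph{convex data with constant $L$}. For a continuous path $y$, put
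\[
J(y):=\int_0^TV(t,y_t)\,dt+g(y_T).
\]
Let $W$ be a standard Brownian motion in $\R^n$, so that $|h|_H^2=\int_0^T|\dot h|^2\,dt$. We define the solutions of \eqref{eq:HJ} at time $0$ by the Cole--Hopf and optimal control formulas
\[
u^\delta(x):=-\delta\log\E\,e^{-J(x+\sqrt\delta W)/\delta},\qquad u(x):=\min_{h\in H}\Big(J(x+h)+\tfrac12|h|_H^2\Big).
\]
For $V=0$, the vector $T(\nabla u(x)-\nabla u^\delta(x))$ is the error of the estimator of $\prox_{Tg}(x)$ studied in \cite{MPV}.

In this section, $Y$ denotes the \emph{Gibbs path}, whose law is that of $x+\sqrt\delta W$ reweighted by $e^{-J/\delta}$. The functions $u$ and $u^\delta$ are finite and convex, the latter by Pr\'ekopa's theorem. They are also differentiable. Indeed, let $0<s\le T$ and $k_t:=(1-t/s)_+$. Shifting the path by $\pm zk$ and using the Cameron--Martin formula and Jensen's inequality, we get
\begin{multline}\label{eq:second}
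u^\delta(x+z)+u^\delta(x-z)-2u^\delta(x)\\
\le\frac{|z|^2}s+\E\int_0^s\big(V(t,Y_t+k_tz)+V(t,Y_t-k_tz)-2V(t,Y_t)\big)\,dt.
\end{multline}
The same holds for $u$, with the minimizing path in place of $Y$. The right-hand side is at most $|z|^2/s+L|z|s$, which is $o(|z|)$ for $s=\sqrt{|z|}$. We will use repeatedly that pointwise convergence of differentiable convex functions to a differentiable limit implies convergence of the gradients.

\begin{theorem}\label{thm:HJ}
Let $n\ge1$ and $L,T,\delta>0$, and let $(V,g)$ be convex data with constant $L$. Then, for every $x\in\R^n$,
\[
|\nabla u^\delta(x)-\nabla u(x)|\le\sqrt{\frac{n\delta}T}+(n\delta L)^{1/3}\Bigg(16+3\sqrt{\log_+\frac{L^2T^3}{n\delta}}\Bigg)=\mathcal B.
\]
\end{theorem}

\begin{proof}
Let $\varepsilon:=(n\delta L)^{1/3}$ and $\tau:=\varepsilon/L$. Measure time in units of $\tau$, length in units of $\varepsilon\tau$, and cost in units of $\varepsilon^2\tau=n\delta$. Gradients are then measured in units of $\varepsilon$, and the horizon becomes $(L^2T^3/(n\delta))^{1/3}$. We may thus assume that
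\begin{equation}\label{eq:units}
n\delta=L=1,
\end{equation}
and it suffices to prove the bound $T^{-1/2}+16+5\sqrt{\log_+T}$. Replacing $V(t,\cdot)$ and $g$ by Moreau regularizations, we may also assume that their gradients are Lipschitz. The corresponding functions $u^\delta$ and $u$ converge pointwise, by dominated convergence and Lemma~\ref{lem:approx}(a).

Let $m_t:=\E Y_t$, let $p$ be the minimizing path, and set $w:=m-p$. Define
\[
\chi(t):=\E\langle Y_t-m_t,\nabla V(t,Y_t)\rangle,\qquad\chi_g:=\E\langle Y_T-m_T,\nabla g(Y_T)\rangle.
\]
Both quantities are nonnegative, since gradients of convex functions are monotone.

\textbf{Claim 1:} We have $w_0=0$, $\dot w_0=\nabla u(x)-\nabla u^\delta(x)$, and
\[
|\ddot w_t|\le2,\qquad\langle w_t,\ddot w_t\rangle\ge-\chi(t),\qquad\langle w_T,\dot w_T\rangle\le\chi_g.
\]
\emph{Proof of Claim 1:} Gaussian integration by parts in the direction $\min\{\cdot,t\}$ gives
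\begin{equation}\label{eq:mean}
m_t=x-\int_0^T\min\{s,t\}\,\E\nabla V(s,Y_s)\,ds-t\,\E\nabla g(Y_T).
\end{equation}
Hence $\ddot m_t=\E\nabla V(t,Y_t)$ and $\dot m_T=-\E\nabla g(Y_T)$. Differentiating the formula for $u^\delta$ shows that $\dot m_0=-\nabla u^\delta(x)$. By the Euler--Lagrange equation, the same identities hold for $p$ and $u$, with $Y$ replaced by $p$. Finally, monotonicity gives
\[
\langle w_t,\ddot w_t\rangle+\chi(t)=\E\langle Y_t-p_t,\nabla V(t,Y_t)-\nabla V(t,p_t)\rangle\ge0,
\]
and the terminal inequality is proved in the same way.

\textbf{Claim 2:} We have $\chi_g\le1$, and $\int_a^b\chi\,dt\le3$ whenever $0\le a<b\le T$ and $b-a\le1$.\\
\emph{Proof of Claim 2:} By (F1), the density of $Y_T$ is $e^{-g/\delta}$ times a log-concave function. Lemma~\ref{lem:dilation} gives $\chi_g\le n\delta=1$.

For $t\in[a,b]$, write $Y_t=\bar Y_t+\beta_t$, where $\bar Y$ is the linear interpolation between $Y_a$ and $Y_b$. Let $\xi:=(Y_a,Y_b)$, or $\xi:=Y_b$ if $a=0$. Before reweighting, $\beta$ is a Brownian bridge independent of the path outside $(a,b)$. Hence the density of $\xi$ is proportional to $e^{-U_1-U_2}$, where $U_2$ is convex by (F1) and
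\[
U_1(\xi):=-\log\E_{\rm bridge}\exp\Big(-\frac1\delta\int_a^bV(t,\bar Y_t+\beta_t)\,dt\Big).
\]
The gradient of $U_1$ is a conditional expectation given $\xi$ under the Gibbs law. Lemma~\ref{lem:dilation} therefore yields
\[
\int_a^b\E\langle\bar Y_t-\E\bar Y_t,\nabla V(t,Y_t)\rangle\,dt=\delta\,\E\langle\xi-\E\xi,\nabla U_1(\xi)\rangle\le2n\delta=2.
\]
By (F1), $\E|\beta_t-\E\beta_t|^2\le n\delta/4$. Since $|\nabla V|\le1$, the contribution of $\beta$ to $\int_a^b\chi\,dt$ is at most $1/2$.

\textbf{Claim 3:} The number $v:=|\dot w_0|$ is at most $T^{-1/2}+16+5\sqrt{\log_+T}$.\\
\emph{Proof of Claim 3:} Assume that $v\ge16$, and set $r:=|w|$. For $0<t\le\min\{1,T\}$ we have $|w_t/t-\dot w_0|\le1$ and $|\dot w_t-\dot w_0|\le2$, so
\[
\dot r_t\ge v-4\ge3v/4.
\]
Claims 1 and 2 give $r_T\dot r_T\le1$. If $T\le1$, then $T(v-4)^2\le1$, and we are done.

Let $T>1$, and suppose that $v^2>24(1+\log T)$. Wherever $r>0$,
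\[
\ddot r=\frac{|\dot w|^2-\dot r^2+\langle w,\ddot w\rangle}r\ge-\frac\chi r.
\]
If $t\ge1$ and $\dot r\ge v/2$ on $(0,t]$, then $r_s\ge vs/2$ on that interval, and Claim 2 gives
\[
\dot r_t\ge\frac{3v}4-\frac2v\int_1^t\frac{\chi(s)}s\,ds\ge\frac{3v}4-\frac6v(1+\log T)>\frac v2.
\]
By continuity, $\dot r\ge v/2$ on all of $(0,T]$. Then $r_T\dot r_T\ge v^2T/4>1$, a contradiction. Thus $v\le5+5\sqrt{\log T}$, and the proof is complete.
\end{proof}

No term of this bound can be improved by more than a constant factor.

\begin{theorem}\label{thm:sharp}
Let $n\ge2$ and $L,T,\delta>0$. There are convex data with constant $L$, depending on these parameters, such that
\[
|\nabla u^\delta(0)-\nabla u(0)|\ge c\,\mathcal B.
\]
If $n\ge3$, the potential $V$ can be chosen independent of time.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

\begin{remark}
We have not decided whether the logarithm is needed for $n=1$, or for time-independent potentials when $n=2$.
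\end{remark}

The exponent $1/3$ already appears for fixed data in dimension one.

\begin{example}
Let $n=T=1$, $V(t,x)=|x|$, $g=0$ and $\delta\le1/8$. In the units \eqref{eq:units} the horizon is at least $2$, and $u'(x)=\sqrt{2x}$ for $0\le x\le1$. Let $Y$ be the Gibbs path from $0$. For $0<t\le1$, estimate \eqref{eq:var} below, with $k=1$ and $s=t$, gives $\Var Y_t\ge t/4$. A log-concave density on the line is bounded by the reciprocal of its standard deviation, so $\PP(|Y_t|\le z)\le4z/\sqrt t$ for $z>0$. As $u^\delta$ is even, \eqref{eq:second} with $s=1$ gives
\[
2\big(u^\delta(z)-u^\delta(0)\big)\le z^2+2z\int_0^1\PP(|Y_t|\le z)\,dt\le17z^2.
\]
By convexity, $(u^\delta)'(x)\le34x$ for $x>0$. Taking $x=10^{-4}$ and returning to the original units, we obtain
\[
\sup_x|(u^\delta)'(x)-u'(x)|\ge\delta^{1/3}/100.
\]
\end{example}

\begin{thebibliography}{99}

\bibitem{Bogachev} V.~I. Bogachev. \emph{Gaussian Measures}. American Mathematical Society, Providence, RI, 1998.

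\bibitem{Borell} C.~Borell. Convex measures on locally convex spaces. \emph{Ark. Mat.}, 12:239--252, 1974.

\bibitem{BL} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Functional Analysis}, 22:366--389, 1976.

\bibitem{Caffarelli} L.~A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.}, 214:547--563, 2000.

\bibitem{CD} L.-P. Chaintron and S.~Daudin. Optimal rate of convergence in the vanishing viscosity for quadratic Hamilton--Jacobi equations. Preprint, 2025.

\bibitem{Chatterjee} S.~Chatterjee. A new perspective on least squares under convex constraint. \emph{Ann. Statist.}, 42:2340--2381, 2014.

\bibitem{CG} M.~Cirant and A.~Goffi. Convergence rates for the vanishing viscosity approximation of Hamilton--Jacobi equations: the convex case. Preprint, 2025.

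\bibitem{CPV} G.~Contador, P.~P\'erez-Aros, and E.~Vilches. Sharp bounds for stochastic proximal and projection estimators via radial dominance. arXiv:2607.08670, 2026.

\bibitem{CL} M.~G. Crandall and P.-L. Lions. Two approximations of solutions of Hamilton--Jacobi equations. \emph{Math. Comp.}, 43:1--19, 1984.

\bibitem{DL} J.~Darbon and G.~P. Langlois. On Bayesian posterior mean estimators in imaging sciences and Hamilton--Jacobi partial differential equations. \emph{J. Math. Imaging Vision}, 63:821--854, 2021.

\bibitem{FS} P.~L. Ferrari and H.~Spohn. Constrained Brownian motion: fluctuations away from circular and parabolic barriers. \emph{Ann. Probab.}, 33:1302--1325, 2005.

\bibitem{Gordon} R.~D. Gordon. Values of Mills' ratio of area to bounding ordinate and of the normal probability integral for large values of the argument. \emph{Ann. Math. Statistics}, 12:364--366, 1941.

\bibitem{Kappen} H.~J. Kappen. Path integrals and symmetry breaking for optimal control theory. \emph{J. Stat. Mech.}, P11011, 2005.

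\bibitem{KMP} K.~A. Khudiakova, J.~Maas, and F.~Pedrotti. $L^\infty$-optimal transport of anisotropic log-concave measures and exponential convergence in Fisher's infinitesimal model. Preprint, 2024.

\bibitem{KL} J.~Kuelbs and W.~V. Li. Some large deviation results for Gaussian measures. In \emph{Probability in Banach Spaces 9}. Birkh\"auser, Boston, 1994.

\bibitem{LS} W.~V. Li and Q.-M. Shao. Gaussian processes: inequalities, small ball probabilities and applications. In \emph{Handbook of Statistics}, volume 19, pages 533--597. North-Holland, 2001.

\bibitem{MPV} D.~Morales, P.~P\'erez-Aros, and E.~Vilches. Convergence rates for stochastic proximal and projection estimators. arXiv:2602.06750, 2026.

\bibitem{OHF} S.~Osher, H.~Heaton, and S.~W. Fung. A Hamilton--Jacobi-based proximal operator. \emph{Proc. Natl. Acad. Sci. USA}, 120(14), 2023.

\bibitem{Talagrand} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6:587--600, 1996.

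\bibitem{TFHO} R.~J. Tibshirani, S.~W. Fung, H.~Heaton, and S.~Osher. Laplace meets Moreau: smooth approximation to infimal convolutions using Laplace's method. \emph{J. Mach. Learn. Res.}, 26, 2025.

\bibitem{VZ} A.~W. van der Vaart and J.~H. van Zanten. Rates of contraction of posterior distributions based on Gaussian process priors. \emph{Ann. Statist.}, 36:1435--1463, 2008.

\end{thebibliography}

\appendix

\section{Auxiliary lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:approx}
\begin{enumerate}
\item[(a)] If $F_j\uparrow F$ and the $F_j$ are proper, convex and lower semicontinuous, then $\env F_j\uparrow\env F$.
\item[(b)] Every convex lower semicontinuous $F\ge0$ with $F(0)=0$ is the increasing limit of functions $F_j=\tilde F_j(\ell_1,\dots,\ell_{n_j})$. Here $\tilde F_j\ge0$ is convex and Lipschitz on $\R^{n_j}$, and the $\hat\ell_i$ are orthonormal. Moreover, $\env F_j=(\env\tilde F_j)(\ell_1,\dots,\ell_{n_j})$. If $F$ is a seminorm, the $F_j$ can be taken to be seminorms.
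\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that $\sup_j\env F_j(z)<\infty$, since otherwise there is nothing to prove. As $F_1$ has a continuous affine minorant, the minimizers $h_j$ are bounded in $H$. Any weak cluster point $h$ satisfies $F_i(z-h)+\frac12|h|_H^2\le\sup_j\env F_j(z)$ for every $i$. Let $i\to\infty$.

(b) Since $X$ is separable, $F$ is the supremum of countably many continuous affine functions. Let $F_j$ be the maximum of $0$ and the first $j$ of them, and orthonormalize their linear parts. For a seminorm, use absolute values of linear functionals. The formula for $\env F_j$ holds because $F_j$ is constant in the directions of $H$ orthogonal to the $\hat\ell_i$.
\end{proof}

\begin{lemma}\label{lem:seminorm}
Every continuous seminorm $q$ satisfies
\[
\tfrac23K(q)\le d(q)\le4K(q)\qquad\text{and}\qquad K(q)\le-\log\E e^{-q(Z)}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:key}, $d(q)\le\E\,\env q(2Z)\le4K(q)$. For the other two inequalities, Lemma~\ref{lem:approx} and dominated convergence reduce the proof to the standard Gaussian measure on $\R^n$. Let $S$ be the Brenier map from $\gamma$ to $\sigma_q$. Testing the envelope with $h=Z-S(Z)$ gives
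\[
K(q)\le d(q)+\tfrac12\E|Z-S(Z)|^2.
\]
The relative entropy of $\sigma_q$ is $-d(q)-\log\E e^{-q(Z)}$, so the last inequality follows from (F3).

Since $\sigma_q$ is centered, the Poincar\'e inequality and (F3) give
\[
\E|S(Z)|^2\le\E\operatorname{tr}\big(\nabla S(Z)^2\big)\le\E\operatorname{tr}\nabla S(Z)=\E\langle Z,S(Z)\rangle.
\]
Therefore $\E|Z-S(Z)|^2\le n-\E|S(Z)|^2=\E_{\sigma_q}\langle y,\nabla q(y)\rangle=d(q)$, which proves the first inequality.
\end{proof}

The next lemma supplies the lower bounds of Section~\ref{sec:gauss}. Recall that $\phi_R(s)=\int_0^s\min\{t_+,R\}\,dt$.

\begin{lemma}\label{lem:lower}
There are absolute constants $A_0,c_0>0$ with the following property. Let $\ell\in X^*$ satisfy $|\hat\ell|_H=1$, and let $q$ be a continuous seminorm with $q(\hat\ell)=0$. Let $R\in(0,\infty]$ and $\theta\ge0$ satisfy
\[
\eta:=\tfrac14\min\{R,\sqrt{d(q)}\}\ge A_0,\qquad\theta\,d(q)\le1/A_0.
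\]
Let $G$ be convex and $C^1$ on $[0,\infty)$, with $1\le G'(t)\le1+\theta(1+t)$. Then, under the law of $\eta\hat\ell+Z$ reweighted by $\exp\big(-G(\max\{\frac12q,\phi_R\circ\ell\})\big)$, the mean of $\ell$ is at least $(\frac12+c_0)\eta$.
\end{lemma}

\begin{proof}
Write $\phi:=\phi_R$, $d:=d(q)$ and $s:=\ell(z)$, and let $m:=\E s$ under the reweighted law. Before reweighting, $s$ and $q$ are independent. With $\Phi:=(G\circ\phi)'\ge0$, integration by parts in $s$ gives
\begin{equation}\label{eq:ibp}
m=\eta-\E\big[\Phi(s)\mathbf 1_{\{q\le2\phi(s)\}}\big]=\eta-\E\Phi(s)+\E\big[\Phi(s)\mathbf 1_{\{q>2\phi(s)\}}\big].
\end{equation}
In particular, $m\le\eta$. By (F1) and (F2), $\Var s\le1$ and $\E|s-m|^3\le A$. Since $\Phi(s)\le s_+(1+\theta+\theta s^2)$,
\[
\E\Phi(s)\le m_++1+A\theta\eta^3\le m_++A\eta/A_0.
\]
For large $A_0$, \eqref{eq:ibp} therefore gives $m\ge\eta/3$ and
\begin{equation}\label{eq:2m}
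2m\ge(1-A/A_0)\eta+\E\big[\Phi(s)\mathbf 1_{\{q>2\phi(s)\}}\big].
\end{equation}

The event $|s-m|\le2$ has probability at least $3/4$. On this event $\eta/4\le s\le2\eta$, so $\Phi(s)\ge\eta/4$ and $2\phi(s)\le d/4$. Given $s$, the law of $q$ is its law under $\sigma_q$ reweighted by
\[
\exp\big(q-G(\max\{\tfrac12q,\phi(s)\})\big).
\]
As $\theta\le1/2$, this weight is nondecreasing in $q$ on $[0,1/\theta]$, where $1/0=\infty$. Hence, by (F2) and Markov's inequality,
\[
\PP(q>d/2\mid s)\ge\sigma_q(q>d/2\mid q\le1/\theta)\ge\sigma_q(q>d/2)-\theta d\ge c-1/A_0.
\]
For large $A_0$, the last term in \eqref{eq:2m} is thus at least $c\eta$, with $c$ independent of $A_0$. Increasing $A_0$ once more proves the lemma.
\end{proof}

\begin{lemma}\label{lem:dilation}
Let $\xi\in\R^N$ have a log-concave density proportional to $e^{-U_1-U_2}$. Suppose that $U_2$ is convex and that $U_1$ is $C^1$, with a gradient of at most linear growth. Then
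\[
\E\langle\xi-\E\xi,\nabla U_1(\xi)\rangle\le N.
\]
\end{lemma}

\begin{proof}
Let $U:=U_1+U_2$ and $\xi_s:=\E\xi+s(\xi-\E\xi)$ for $0<s<1$. A log-concave density has finite moments and finite entropy, so $U_1(\xi)$ and $U_2(\xi)$ are integrable. A change of variables gives $\E e^{U(\xi)-U(\xi_s)}\le s^{-N}$, and convexity gives $\E U_2(\xi_s)\le\E U_2(\xi)$. By Jensen's inequality,
\[
\E\big[U_1(\xi)-U_1(\xi_s)\big]\le-N\log s.
\]
Divide by $1-s$ and let $s\uparrow1$.
\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

\noindent\textbf{Step 1: Reduction.}
We work in the units \eqref{eq:units}. If $T<4$, take $V=0$ and $g=\iota_{[0,\infty)^n}$. Then $\nabla u(0)=0$ and $|\nabla u^\delta(0)|=\sqrt{2/(\pi T)}\ge c\,\mathcal B$. From now on $T\ge4$. It suffices to produce an error of at least $cv$, where $v:=\sqrt{\log T}\ge1$.

\medskip
\noindent\textbf{Step 2: A time-dependent potential.}
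We work in $\R\times\R^k$, where $k\delta\ge1/3$. This covers $k=n-1$ when $n\ge2$, and $k=n-2$ when $n\ge3$. Set $g:=0$ and
\[
V(t,x_1,x'):=\tfrac12\big(|x'|-a(t)x_1\big)_+,\qquad a(t):=\frac{\varepsilon_0}{v(1+t)},
\]
where the absolute constant $\varepsilon_0\in(0,1)$ is chosen below. The function $V(t,\cdot)$ is convex, nonnegative and $2^{-1/2}$-Lipschitz, and it vanishes at $0$. Hence $\nabla u(0)=0$. Write the Gibbs path from $0$ as $Y=(S,Y')$. Differentiating under the expectation gives
\begin{equation}\label{eq:force}
b:=-\partial_1u^\delta(0)=\frac12\int_0^Ta(t)\,\PP\big(|Y'_t|>a(t)S_t\big)\,dt.
\end{equation}

\textbf{Claim 1:} For $1\le t\le T-1$, we have $\PP(|Y'_t|>c_1)\ge c_1$.\\
\emph{Proof of Claim 1:} We derive a variance bound that is valid for any $1$-Lipschitz potential. Let $0<s\le\min\{t,T-t\}$, and let $\psi$ be the tent function supported on $[t-s,t+s]$ with $\psi(t)=1$. Put
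\[
\zeta:=Y'_t-\tfrac12(Y'_{t-s}+Y'_{t+s}).
\]
Before reweighting, $\zeta$ has law $\mathcal N(0,\frac12\delta sI_k)$ and is independent of $(S,Y'-\zeta\psi)$. Given this pair, the Gibbs density of $\zeta$ is proportional to $\exp(-(|\zeta|^2/s+\varphi(\zeta))/\delta)$, where $\varphi$ is $s$-Lipschitz. Let $\Sigma$ be the trace of the conditional covariance of $\zeta$, which is also that of $Y'_t$. Integration by parts yields
\begin{equation}\label{eq:var}
k\delta\le2\Sigma/s+s\sqrt\Sigma.
\end{equation}
For $s=1$ this gives $\Sigma\ge1/25$, so $\E|Y'_t|^2\ge1/25$. The claim follows from (F1) and (F2).

\textbf{Claim 2:} We have $b\ge cv$.\\
\emph{Proof of Claim 2:} We may assume that $b\le v$. Formula \eqref{eq:mean} remains valid for Lipschitz potentials, and it gives $0\le\E S_t\le bt$. By (F1), $\Var S_t\le\delta t\le t$. Thus $\E S_t^2\le v^2(1+t)^2$, and
\[
\PP\big(a(t)S_t\ge c_1\big)\le\varepsilon_0^2/c_1^2\le c_1/2
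\]
if $\varepsilon_0$ is small enough. By Claim 1 and \eqref{eq:force},
\[
b\ge\frac{c_1}4\int_1^{T-1}a(t)\,dt=\frac{c_1\varepsilon_0}{4v}\log\frac T2\ge cv.
\]
Taking $k=n-1$ proves the first assertion of the theorem.

\medskip
\noindent\textbf{Step 3: Removing the dependence on time.}
Let $n\ge3$, and take the potential $V$ of Step 2 on $\R^{n-1}$. For $M>0$ and $(t,y)\in\R\times\R^{n-1}$, define
\[
V_M(t,y):=\max_{0\le t'\le T}\big\{V(t',y)+M(2tt'-t'^2)\big\}.
\]
This function is jointly convex, $2^{-1/2}$-Lipschitz in $y$, and $2MT$-Lipschitz in $t$. For $t\in[0,T]$, the function
\[
V_M(t,y)-Mt^2=\max_{0\le t'\le T}\big\{V(t',y)-M(t-t')^2\big\}
\]
is nonnegative, vanishes at $y=0$, and decreases to $V(t,y)$ as $M\to\infty$. The term $Mt^2$ does not affect gradients. Hence the inviscid gradient at $0$ for the data $(V_M,0)$ vanishes, while the viscous one converges to that for $(V,0)$. Fix $M$ so that their difference has norm at least $b/2$.

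For $\Lambda>0$, consider on $\R\times\R^{n-1}$ the time-independent data
\[
\widetilde V(z,y):=V_M(z/\Lambda,y),\qquad\widetilde g(z,y):=-\Lambda z.
\]
They are convex data with constant $1$ when $\Lambda$ is large. Substitute $z_t=\Lambda t+z'_t$ in the formulas defining their solutions $\widetilde u$ and $\widetilde u^\delta$, using the Cameron--Martin formula for the latter. Up to the constant $-\Lambda^2T/2$, the values at $(0,y)$ become those of the potential $V_M(t+z'/\Lambda,y)$ with zero terminal cost. This potential differs from $V_M(t,y)$ by at most $2MT|z'|/\Lambda$.

Consequently, $\widetilde u(0,\cdot)+\Lambda^2T/2$ and $\widetilde u^\delta(0,\cdot)+\Lambda^2T/2$ converge pointwise, as $\Lambda\to\infty$, to the two solutions for $(V_M,0)$. By convexity, their gradients in $y$ converge as well. For large $\Lambda$,
\[
|\nabla\widetilde u^\delta(0)-\nabla\widetilde u(0)|\ge b/4\ge cv,
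\]
which completes the proof. \qed

\end{document}
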